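# One More Bit Is Enough: Optimal SP Voting with Ordinal Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a ground truth ranking of $m$ alternatives from a crowd that shares a misleading prior. *Surprisingly popular* (SP) voting asks each voter for a vote and for a prediction of the other votes. In practice both reports are ordinal and cover only $k\ll m$ alternatives. Existing guarantees, however, need numerical predictions or samples from predictive distributions.

We determine what ordinal predictions can do in a Bayesian Thurstone model with unknown prior mean, prior covariance and noise covariance. Votes alone are consistent with every ground truth. Predictions of pairwise majorities determine it up to exactly one real parameter. That ambiguity can reverse the whole ranking, and none of the ordinal formats used so far removes it in general.

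One further yes/no question always removes it: *do you expect more than half of the voters to put this alternative first among these three?* With this question, for $k\ge3$ and $\Delta\le m^{-1/2}$, our algorithm uses
$$O\!\left(\frac{m^3\log(m/\delta)}{k^2\Delta^2}\right)$$
voters and, with probability $1-\delta$, correctly orders all pairs whose values differ by at least $\Delta$. We prove a matching lower bound for all $k$ up to a constant fraction of $m$, even for adaptive algorithms that receive full predictive distributions. Ordinal predictions are therefore as efficient as numerical ones, up to a constant factor.

## 1 Introduction

Majority voting finds the truth when individual errors cancel. It fails when voters start from the same misconception, since a larger crowd then only measures the misconception more precisely. The surprisingly popular algorithm of Prelec, Seung and McCoy [PSM17] addresses this by also asking each voter to predict the distribution of the other votes.

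For rankings, such a prediction is a distribution over $m!$ outcomes. Hosseini, Mandal, Shah and Shi [HMSS21] replaced it by an ordinal report, such as the most likely winner. Hosseini, Mandal and Puhan [HMP24a] further restricted votes and predictions to subsets of size $k$, and their methods outperformed classical voting rules in a large experiment.

The theory has not followed these simplifications. The sample complexity analyses in [HMP24a, HMP24b] use predictive distributions, or random draws from them. Moreover, under the concentric Mallows noise of [HMP24a], the majority is already right on every pair. Finite-sample guarantees for partial votes and predictions, possibly under a parametric model, were posed as an open problem in [HMSS21]. The trade-off in $k$, the design of elicitation formats, and Thurstone noise were left open in [HMP24a]. We ask:

> *Can ordinal votes and predictions on small subsets provably recover a ranking that the majority gets wrong? If so, which questions should be asked, and of how many voters?*

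**Our Contributions.** We answer both questions for Bayesian voters with an arbitrary unknown Gaussian prior and arbitrary unknown Gaussian noise. In this model the majority can be wrong on every pair, by any margin.

First, we characterize what ordinal reports reveal (Theorem 1). Votes exclude no ranking. Predicted pairwise majorities on triples leave an explicit half-line of candidates, containing at most $\binom m2+1$ rankings. A prediction about an outright majority on a single triple selects the true one.

Second, we show that something beyond the existing formats is needed (Theorem 2). There are two crowds with opposite ground truths that are indistinguishable under all nine formats of [HMP24a], for every $k$.

Third, we determine the optimal trade-off between the subset size and the number of voters (Theorems 3 and 4). Our non-adaptive ordinal algorithm, Pivot-SP, matches a lower bound that holds for the full elicitation of the original SP algorithm.

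### 1.1 Related Work

**Information Elicitation.** Palley and Soll [PS19] remove shared information from a scalar estimate by *pivoting* the average estimate away from the average prediction. Our identity (3) is a vector form of their idea. Chen, Mueller-Frank and Pai [CMP21] and Libgober [Lib21] identify a finite state by regressing predictions on beliefs. All of these works elicit numbers. We have to find both the direction and the length of the pivot from ordinal answers. Recent work on ordinal reports includes a benchmark dataset [HMP26] and incentive mechanisms [CFSY26]. We assume truthful reports.

**Aggregation of Partial Preferences.** Gaussian models of comparisons go back to Thurstone [Thu27], and the recovery of a correlation from two signs to Pearson [Pea00]. Cherapanamjeri, Daskalakis, Farina and Mohammadpour [CDFM25] show that choices from triples identify a correlated Gaussian utility distribution up to scale, while pairs do not. We use the same geometry as a first step. Their target is the distribution of the crowd's opinions, which in our setting does not constrain the truth. Our concentration argument is related to analyses of rank correlation matrices [MZ14, BK18].

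## 2 Model

Let $[m]$ be the set of alternatives, with $m\ge3$. Each alternative has a value, such as the log-price of a painting. We assume that values and signals are relative, so that they lie in $H=\{z\in\mathbb R^m:\sum_a z_a=0\}$. Matrices act on $H$, inverses and eigenvalues are taken on $H$, and $I$ is the identity of $H$. With $d_{ab}=\mathbf e_a-\mathbf e_b$, we write $z[ab]=z_a-z_b$ and $M[ab]=d_{ab}^\top Md_{ab}$.

An *instance* is a tuple $(\mu,\Sigma,N,\theta)$ with $\mu,\theta\in H$ and $\Sigma,N$ positive definite. The ground truth ranking $\pi^\star$ sorts the true values $\theta$. Voters share the prior $\mathcal N(\mu,\Sigma)$. Voter $i$ observes $s_i=\theta+\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,N)$ are independent. The voters know $\mu,\Sigma,N$, and the aggregator knows none of them. Our guarantees are for fixed $\theta$, and are not averaged over the prior.

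Voter $i$ ranks the alternatives by her posterior mean
$$x_i=\mu+K(s_i-\mu),\qquad K=\Sigma(\Sigma+N)^{-1}.\tag{1}$$
The eigenvalues of $K$ lie in $(0,1)$, and her posterior covariance is $KN=(\Sigma^{-1}+N^{-1})^{-1}$. Her belief about another voter $j$ is therefore
$$x_j\mid s_i\sim\mathcal N(y_i,\,C+D),\qquad y_i=\mu+K(x_i-\mu),\tag{2}$$
where $C=KNK^\top$ and $D=K(KN)K^\top=KC$ are symmetric and positive definite. We write $\Pr_o(\cdot\mid s_i)$ for this belief.

Given $\theta$, the pairs $(x_i,y_i)$ are i.i.d. Gaussian, with means $\bar x=\mu+K(\theta-\mu)$ and $\bar y=\mu+K(\bar x-\mu)$. Their covariances are $\mathrm{Cov}(x)=C$, $\mathrm{Cov}(y,x)=D$ and $\mathrm{Cov}(y)=E:=KCK^\top$. Pairwise majorities follow the order of $\bar x$. Since $\bar x-\bar y=K(\theta-\bar x)$,
$$\theta=\bar x+CD^{-1}(\bar x-\bar y).\tag{3}$$

### 2.1 Elicitation Formats

Each voter is shown one subset $T$ of size $k$, and her vote is the order of $x_i$ on $T$. We consider three kinds of prediction.

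- `Rank-Pairs`: for each pair in $T$, she reports which alternative she expects to receive more votes. By (2), these answers form a ranking, namely the order of $y_i$ on $T$.
- `Rank-Majority`: as above, with one more bit if $T\supseteq\{1,2,3\}$. She reports whether $\Pr_o(1\text{ is first among }1,2,3\mid s_i)>1/2$. The labeling of the alternatives is arbitrary.
- `Rank-Full`: she reports her entire predictive distribution over the $k!$ rankings of $T$, as in [PSM17].

Each report is a function of the next one. The formats of [HMSS21, HMP24a] are recalled in Appendix A.

## 3 An Aggregation Algorithm for Ordinal Predictions

Rankings do not change when $x$ or $y$ is rescaled. Put $\alpha=C[12]^{1/2}$ and $\beta=E[12]^{1/2}$, and define the *normalized moments*
$$X=\frac{\bar x}{\alpha},\quad Y=\frac{\bar y}{\beta},\quad C^\circ=\frac{C}{\alpha^2},\quad D^\circ=\frac{D}{\alpha\beta},\quad E^\circ=\frac{E}{\beta^2}.$$
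With $\tau=\alpha/\beta$, we have $K^{-1}=\tau C^\circ(D^\circ)^{-1}$, and (3) becomes
$$\theta/\alpha=X+C^\circ(D^\circ)^{-1}(\tau X-Y).\tag{4}$$
The rankings reveal the normalized moments. The extra bit reveals $\tau$.

**Calibration.** For a positive definite $2\times2$ matrix $V$, let
$$p_V(z)=\Pr\big(\mathcal N(z,V)\in(0,\infty)^2\big),\qquad \mathcal M(V)=\{z:p_V(z)>1/2\}.$$
Let $Y_0,C_0,D_0,E_0$ be $Y,C^\circ,D^\circ,E^\circ$ expressed in the two coordinates $z[12],z[13]$. Define
$$b(t)=\Pr\big(\mathcal N(Y_0,E_0)\in\mathcal M(t^2C_0+tD_0)\big),\qquad t>0.\tag{5}$$
Dividing (2) by $\beta$ shows that a voter answers yes with probability $b(\tau)$.

**Pivot-SP.** The algorithm has four steps, detailed in Appendix B.

1. Give each selected subset to a batch of $n_0$ fresh voters. Give a subset containing $\{1,2,3\}$ to one further batch, and record its fraction $\hat b$ of yes answers.
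2. Compute estimates $\hat X,\hat Y,\hat C,\hat D$ of $X,Y,C^\circ,D^\circ$.
3. Choose $\hat\tau$ so that the estimated function (5) best matches $\hat b$.
4. Sort the alternatives by $\hat\theta=\hat X+\hat C\hat D^{-1}(\hat\tau\hat X-\hat Y)$.

**Subset Selection.** For $3\le k\le6$, each pair $\{a,b\}$ gets its own batches. If it is disjoint from $\{1,2\}$, we use $\{1,2,a\}$ and $\{1,a,b\}$. Otherwise we use one triple containing $\{1,2,a,b\}$.

For $k\ge7$, fix a graph on $[m]$ with maximum degree $O(1)$ and second-smallest Laplacian eigenvalue $\Omega(1)$. Such expanders exist for all large $m$ [Alo21], and for bounded $m$ the complete graph will do. Partition the edges into $O(m/k)$ groups of size at most $\lfloor(k-3)/4\rfloor$. For each ordered pair of groups, use the endpoints of their edges together with $\{1,2,3\}$.

Subsets are padded to size $k$ arbitrarily. Both designs have $O(m^2/k^2)$ batches, and neither depends on the instance.

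## 4 Identifying the Ground Truth Ranking

We first consider an unlimited number of voters. Two instances are *indistinguishable* under a format if its reports have the same distribution in both, on every subset of size $k$.

**Theorem 1.** *Fix any instance and $3\le k\le m$. Let $\kappa<1$ be the largest eigenvalue of $K$. The set of true value vectors of the instances indistinguishable from it is exactly:*

*(a) all of $H$, if only votes are elicited;*

*(b) $\{\lambda\,\theta(t):\lambda>0,\ t>\kappa\}$ under* `Rank-Pairs`*, where $\theta(t)=\theta+(t-1)K^{-1}\bar x$;*

*(c) $\{\lambda\theta:\lambda>0\}$ under* `Rank-Majority`*.*

Each pair changes order at most once along $\theta(t)$, so (b) leaves at most $\binom m2+1$ strict rankings. For the 36 alternatives used in [HMP24a], this is 631 candidates in place of $36!$.

Part (c) rests on Lemma 1, which shows that $b$ is strictly decreasing. On a pair, a voter's uncertainty about the crowd does not affect which side she expects to win. On a triple, more uncertainty makes it harder for her to expect an outright majority. We prove this for arbitrary correlations using Ehrhard's inequality.

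Predicting the *plurality* winner is not a substitute. Call an instance *isotropic* if $\Sigma$ and $N$ are multiples of $I$.

**Theorem 2.** *Let each voter answer any number of questions, on subsets of any size, in* `Rank-Pairs` *or in the formats of [HMSS21, HMP24a].*

*(a) Every isotropic instance in which $\bar x$ has distinct coordinates has the same distribution of reports as one in which the majority is right on every pair.*

*(b) For any $u\in H$, the instances $(3u,4I,4I,-u)$ and $(u,\frac{16}3I,16I,u)$ have the same distribution of reports.*

If $u$ has distinct coordinates, the two ground truths in (b) are reverses of each other. Any rule using these formats, including Partial-SP and Aggregated-SP [HMP24a], fails on one of them with probability at least $1/2$, however many voters it has. Predictions of pairwise majorities are covered too, so the triple in Theorem 1(c) cannot be replaced by a pair.

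## 5 Analysis of Sample Complexity

A uniform finite-sample bound requires that the noise is not degenerate and that no comparison is nearly unanimous.

**Assumption 1.** *For a known constant $L$, the eigenvalues of $\Sigma$ and $N$ lie in $[1/L,L]$, and $\|\bar x\|_\infty,\|\bar y\|_\infty\le L$.*

This does not require the majority to be competent. For $\|u\|_\infty\le1$, both instances in Theorem 2(b) satisfy it with $L=16$.

A ranking is *$\Delta$-correct* if it places $a$ above $b$ whenever $\theta_a-\theta_b\ge\Delta$. If all gaps are at least $\Delta$, the only such ranking is $\pi^\star$. Throughout, $0<\Delta\le m^{-1/2}$ and $0<\delta\le1/4$. This range covers exact recovery: (3) gives $\|\theta\|_2=O(\sqrt m)$, so the smallest gap is $O(1/m)$.

**Theorem 3.** *Suppose Assumption 1 holds and $3\le k\le m$. Then Pivot-SP returns a $\Delta$-correct ranking with probability at least $1-\delta$ using*
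$$n=O\!\left(\frac{m^3\log(m/\delta)}{k^2\Delta^2}\right)$$
*voters, where the constant depends only on $L$.*

The main ingredient is Lemma 2. One voter contributes to about $k^2$ correlation estimates, whose errors are dependent and enter a matrix inverse. The lemma shows that they nevertheless add up like independent errors.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $2\le k\le cm$. Consider an algorithm that adaptively chooses a subset $T$ of size at most $k$ for each of $n$ voters. It receives her* `Rank-Full` *report and all the numbers $x_i[ab]$ with $a,b\in T$. Suppose it is $\Delta$-correct with probability at least $1-\delta$ on every instance satisfying Assumption 1 with $L=16$. Then*
$$n\ge c\,\frac{m^3\log(m/\delta)}{k^2\Delta^2}.$$
*For $\Delta\le1/m$, this holds even if all gaps of $\theta$ are promised to be at least $\Delta$.*

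The hard instances have the same $\bar x$ and $\bar y$. They differ in how opinions about one alternative are correlated with opinions about all the others, and a voter reveals only about a $(k/m)^2$ fraction of that information. All proofs are in Appendix C.

**Corollary 1.** *Fix $L\ge16$ and let $3\le k\le cm$. Under both* `Rank-Majority` *and* `Rank-Full`*, the optimal worst-case number of voters is $\Theta\big(m^3\log(m/\delta)/(k^2\Delta^2)\big)$. Under* `Rank-Pairs` *or any format of [HMP24a], no finite number suffices.*

## 6 Discussion and Future Work

Our results suggest a small change to SP surveys: ask for pairwise majorities, and ask once whether an alternative will win an outright majority among three. Whether people answer this last question accurately is an empirical matter that we have not tested.

The theorems rely on Gaussian beliefs and a common noise covariance, and they do not cover mixtures of expertise levels. Some restriction of this kind is necessary for our format. Suppose it is commonly known that two thirds of the voters in each instance of Theorem 2(b) receive no signal. Then every `Rank-Majority` prediction follows the order of $u$, and the two crowds are again indistinguishable. Finding ordinal questions that work for such mixtures is open, as is the optimal number of voters for $k>cm$.

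# Appendix

## A Formalism of Elicitation Formats

In [HMSS21, HMP24a], a vote is the voter's top alternative, top-$t$ set, or ranking on $T$. A prediction, when requested, is one of the following summaries of $\Pr_o(\cdot\mid s_i)$:

- the alternative most likely to be first in $T$;
- the most likely top-$t$ set;
- the alternatives sorted by their probability of being first;
- the most likely ranking of $T$.

In an isotropic instance, all four are read off from the order of $y_i$. Indeed, $C+D$ is then a multiple of $I$. If $y_i[ab]>0$, exchanging coordinates $a$ and $b$ preserves volume in $H$, and it strictly increases the density (2) at every point $z$ with $z[ab]<0$. So any ranking of $T$ with $b$ above $a$ becomes strictly more likely when the two are exchanged.

It follows that the four summaries are the top alternative, the top-$t$ set, the order, and again the order of $y_i$ on $T$. Ties in $y_i$ have probability zero.

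## B Algorithms

### B.1 Extracting Moments from Reports

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. If $U,W$ are jointly Gaussian, standard, and have correlation $\rho$, then
$$\Pr(U>h,W>h')-\Pr(U>h)\Pr(W>h')=\int_0^\rho\varphi_2(h,h';r)\,dr,\tag{6}$$
where $\varphi_2>0$ is the bivariate normal density. As $\rho$ ranges over $[-1,1]$, each $2\times2$ probability table with these margins occurs exactly once.

Hence a table with margins in $(0,1)$ determines $h,h'$ and $\rho$, its *tetrachoric correlation*. This correlation is continuous in the table, and smooth where $|\rho|<1$. In particular, `Rank-Pairs` reports on $T$ determine the correlation of any two of the variables $x[e],y[f]$, for pairs $e,f$ in $T$.

**Lengths.** Let $\sigma_e=C^\circ[e]^{1/2}$, so that $\sigma_{12}=1$. The numbers $\sigma_{ab},\sigma_{ac},\sigma_{bc}$ are the sides of a nondegenerate triangle whose angle at $a$ is $\arccos\mathrm{corr}(x[ab],x[ac])$. The law of sines gives their ratios. At most two triples link any pair $e$ to the pair $12$, which gives $\sigma_e$. The predictions give $\sigma'_e=E^\circ[e]^{1/2}$ in the same way.

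**Means and covariances.** We have
$$X[e]=\sigma_e\Phi^{-1}(\Pr(x[e]>0)),\qquad Y[e]=\sigma'_e\Phi^{-1}(\Pr(y[e]>0)),$$
$$D^\circ[e]=\sigma_e\sigma'_e\,\mathrm{corr}(x[e],y[e]).$$
A vector $z\in H$ is obtained by centering $(z[a1])_a$. A symmetric matrix $M$ on $H$ is obtained from
$$M=-\tfrac12\,J\,(M[ab])_{a,b}\,J,\tag{7}$$
where $J$ is the orthogonal projection onto $H$. Thus, *in every instance, the distributions of* `Rank-Pairs` *reports on triples determine all the normalized moments.*

### B.2 Pivot-SP

We now impose Assumption 1 and let constants depend on $L$. Then $\|K\|$ and $\|K^{-1}\|$ are $O(1)$. The eigenvalues of $C,D,E$ and the numbers $\alpha,\beta,\tau$ are $\Theta(1)$. All standardized means of $x[e]$ and $y[e]$ are bounded, and all the angles above are bounded away from $0$ and $\pi$.

**Correlations near $\pm1$.** Inverting (6) is unstable near $\rho=\pm1$, and votes and predictions can be perfectly correlated. We avoid this by using a third alternative.

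Correlations between $x[e]$ and $x[e']$, for distinct unordered pairs, are bounded away from $\pm1$. So there is a constant $\epsilon\in(0,1/6)$ such that no random variable has absolute correlation above $1-3\epsilon$ with both. Fix a smooth function $\chi$ that equals $1$ for $|\rho|\le1-2\epsilon$ and $0$ for $|\rho|\ge1-\epsilon$.

Let $Z$ be $x[f]$ or $y[f]$, and let $\rho_e$ be the tetrachoric correlation of $x[e]$ and $Z$. For a fixed third alternative $c$ in the subset, we compute $\mathrm{corr}(x[ab],Z)$ as
$$\chi(\rho_{ab})\,\rho_{ab}+(1-\chi(\rho_{ab}))\,\frac{\sigma_{ac}\rho_{ac}+\sigma_{cb}\rho_{cb}}{\sigma_{ab}}.\tag{8}$$
This is exact because $x[ab]=x[ac]+x[cb]$. It depends only on correlations that are bounded away from $\pm1$.

**Local estimates.** A *local estimate* is one of the scalar formulas above, using (8), evaluated at empirical frequencies. Each is a function of $O(1)$ frequencies. By the preceding bounds, its first two derivatives are $O(1)$ on the tables within a constant distance of the true ones. If some formula is undefined on the sample, the algorithm returns an arbitrary ranking.

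**Global estimates.** We obtain $\hat X,\hat Y$ by centering the local estimates of $X[a1],Y[a1]$. For $k\le6$, we obtain $\hat C,\hat D$ from (7), estimating each $C^\circ[e]$ and $D^\circ[e]$ from the batches of $e$.

For $k\ge7$, orient the expander and let $B$ be the matrix with rows $d_e^\top$. Both $B$ and $B^+=(B^\top B)^{-1}B^\top$ have norm $O(1)$. For edges $e,f$, let $R_{ef}=\mathrm{corr}(x[e],y[f])$. Then
$$D^\circ=B^+\,\mathrm{diag}(\sigma)\,R\,\mathrm{diag}(\sigma')\,(B^+)^\top.\tag{9}$$
We estimate $R_{ef}$ from the batch of the groups containing $e$ and $f$, and each length from one fixed batch containing its edge. Substituting in (9) and symmetrizing gives $\hat D$. Replacing $y$ by $x$ gives $\hat C$.

**The scale.** The extra batch provides local estimates of $Y_0,C_0,D_0,E_0$, and hence an estimate $\tilde b$ of the function (5). We let $\hat\tau$ minimize $|\tilde b(t)-\hat b|$ over a compact interval in $(0,\infty)$ that depends only on $L$ and contains $\tau$.

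## C Missing Proofs

### C.1 Proof of Theorem 1

The rescaled instance $(\lambda\mu,\lambda^2\Sigma,\lambda^2N,\lambda\theta)$ has the same reports as the original in all three cases.

(a) Given $\theta'$, keep $\Sigma$ and $N$ and set $\mu'=(I-K)^{-1}(\bar x-K\theta')$. Then $x_i$ still has distribution $\mathcal N(\bar x,C)$.

(b) For $t>\kappa$, put $K'=K/t$ and define
$$N'=t^2N,\qquad \Sigma'=(I-K')^{-1}K'N',\qquad \mu'=\tfrac1t(I-K')^{-1}(I-K)\mu,\qquad\theta'=\theta(t).\tag{10}$$
Since $KN$ is symmetric, $N^{-1/2}K'N^{1/2}$ is symmetric, with eigenvalues in $(0,1)$. So $\Sigma'$ is symmetric and positive definite, and $K'=\Sigma'(\Sigma'+N')^{-1}$. In this instance, $C'=C$ and
$$\bar x'=(I-K')\mu'+K'\theta(t)=\tfrac1t\big((I-K)\mu+K\theta+(t-1)\bar x\big)=\bar x.$$
Also $y_i'=((I-K)\mu+Kx_i')/t$. Therefore $(x_i',y_i')$ is distributed as $(x_i,y_i/t)$, and the two instances are indistinguishable.

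Conversely, an indistinguishable instance has the same normalized moments, by Appendix B.1. Put $t=\tau'/\tau$. Then $K'=K/t$, which forces $t>\kappa$, and (4) gives $\theta'/\alpha'=\theta(t)/\alpha$.

(c) The two instances have the same normalized moments, and so the same function $b$. They also satisfy $b(\tau')=b(\tau)$. Lemma 1 gives $\tau'=\tau$, and (4) gives $\theta'/\alpha'=\theta/\alpha$. ∎

### C.2 Proof of Theorem 2

Transformation (10) preserves isotropy and the joint distribution of the complete orders of $x_i$ and $y_i$. By Appendix A, it preserves the joint distribution of all the reports in the statement. In an isotropic instance, $\theta(t)=\theta+(t-1)\bar x/\kappa$, which has the order of $\bar x$ for large $t$. This proves (a).

The first instance in (b) has $K=I/2$ and $\bar x=u$. Applying (10) with $t=2$ gives the second. ∎

### C.3 Proof of Theorem 3

Let $\ell=\log(m/\delta)$, $n_0=\lceil c_1m\ell/\Delta^2\rceil$ and $\eta=\sqrt{\ell/n_0}$, where $c_1$ is a large constant. The number of voters is $O(n_0m^2/k^2)$, as claimed. Moreover,
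$$\eta\sqrt m\le\Delta/\sqrt{c_1},\qquad m\eta\le1/\sqrt{c_1}.\tag{11}$$

We say that an $O(\cdot)$ bound holds *with high probability* if, for any constant $A$, increasing the implied constant makes its failure probability at most $e^{-A\ell}$. We use $O(m^2)$ such bounds, so they hold together with probability at least $1-\delta$. The implied constants do not depend on $c_1$ once it is large enough. A random matrix $\Xi$ is *small* if, for every fixed pair of unit vectors $u,w$, we have $|u^\top\Xi w|=O(\eta)$ with high probability.

By Lemma 2, all local estimates have error $O(\eta)$. By Hoeffding's inequality, $|\hat b-b(\tau)|=O(\eta)$. Lemma 1 gives $\sup_t|\tilde b(t)-b(t)|=O(\eta)$ on the search interval. Hence $|b(\hat\tau)-b(\tau)|=O(\eta)$, and Lemma 1 again gives $|\hat\tau-\tau|=O(\eta)$.

Put $v=\tau X-Y$ and $\hat v=\hat\tau\hat X-\hat Y$. Then $\|v\|=O(\sqrt m)$ and $\|\hat v-v\|=O(\eta\sqrt m)$.

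By Lemma 2, the matrices $\Xi_C=\hat C-C^\circ$ and $\Xi_D=\hat D-D^\circ$ are small. Their entries are $O(\eta)$, so their norms are $O(m\eta)$. By (11), $\|\hat C\|$ and $\|\hat D^{-1}\|$ are $O(1)$. Replacing $\hat X,\hat v$ by $X,v$ therefore changes each coordinate of $\hat\theta$ by $O(\eta\sqrt m)$.

Let $P=C^\circ(D^\circ)^{-1}$ and $w=(D^\circ)^{-1}v$. These are deterministic, with $\|P\|=O(1)$ and $\|w\|=O(\sqrt m)$. The matrix $\Xi=\Xi_C-P\,\Xi_D$ is small, and
$$\hat C\hat D^{-1}v-Pv=\Xi\hat D^{-1}v=\Xi w-\Xi\hat D^{-1}\Xi_Dw.$$
Applying smallness one coordinate at a time gives
$$|\mathbf e_a^\top\Xi w|=O(\eta\sqrt m),\qquad\|\Xi^\top\mathbf e_a\|=O(\eta\sqrt m),\qquad\|\Xi_Dw\|=O(\eta m).$$
By (4) and (11),
$$\|\hat\theta-\theta/\alpha\|_\infty=O\big(\eta\sqrt m\,(1+m\eta)\big)=O(\Delta/\sqrt{c_1}).$$
For large $c_1$ this is less than $\Delta/(2\alpha)$, so the output is $\Delta$-correct. ∎

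### C.4 Proof of Theorem 4

All constants in this proof are absolute. Since $2\le k\le cm$, we may assume that $m$ is large.

**The instances.** Let $q=\lfloor m/4\rfloor$. Let $v\in H$ be $+1$ on the first $2q$ coordinates, $-1$ on the next $2q$, and $0$ elsewhere. For $j\le2q$ and $\omega\in\{0,1\}^{2q}$, put
$$g_j=\Delta\,d_{2j-1,2j},\qquad g_\omega=\sum_j\omega_jg_j.$$
The $g_j$ are orthogonal to each other and to $v$, and $\|g_\omega\|\le\Delta\|v\|\le1$.

Choose $\theta_0\in H$ with $\|\theta_0\|_\infty\le1$ and $\theta_0[2j,2j-1]=\Delta$ for all $j$. If $\Delta\le1/m$, take its coordinates to be equally spaced. The vector $\theta_\omega=\theta_0+g_\omega$ exchanges the values of the $j$th pair exactly when $\omega_j=1$. So a $\Delta$-correct ranking determines $\omega$.

With $S$ from Lemma 3, define
$$A=A_\omega=3I+S+\frac{g_\omega v^\top+vg_\omega^\top}{\|v\|^2}.$$
The last term has norm at most $\Delta\le1/4$, so the eigenvalues of $A$ lie in $[7/4,17/4]$. Take $N=A^3(A+I)^{-1}$ and $\Sigma=(A-I)^{-1}N$. Then
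$$K=A^{-1},\quad D=(A+I)^{-1},\quad C=I-D,\quad E=A^{-1}-D.\tag{12}$$

Put $\bar x=\theta_0-3v$, $\bar y=\theta_0-4v$ and $\mu=(I-K)^{-1}(\bar y-K\bar x)$. Since $Av=3v+g_\omega=\theta_\omega-\bar x$, these are indeed the means in the instance $(\mu,\Sigma,N,\theta_\omega)$. Assumption 1 holds with $L=16$.

The means and $C+D=I$ do not depend on $\omega$. A voter's report on $T$ is therefore a fixed function of the projections of $x_i$ and $y_i$ onto $H_T$, the space of vectors in $H$ supported on $T$. We give the algorithm these projections. They are jointly Gaussian. Let $\Gamma_{\omega,T}$ be their covariance matrix in orthonormal coordinates.

**Nondegeneracy.** For $p,r\in H_T$,
$$\mathrm{Var}(p^\top x+r^\top y)=(p+Kr)^\top C(p+Kr)=\Theta(\|Ap+r\|^2).$$
The vector $3p+r$ vanishes outside $T$. By Lemma 3, the part of $Ap+r$ outside $T$ has norm at least $(\frac12-\frac14)\|p\|$. So $\|p\|$, and then also $\|r\|$, is $O(\|Ap+r\|)$. Hence all eigenvalues of $\Gamma_{\omega,T}$ are $\Theta(1)$.

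For Gaussians with equal means and such covariances, the KL divergence is $O(\|\Gamma-\Gamma'\|_F^2)$. Indeed, it equals $\frac12\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues $\lambda=\Theta(1)$ of $\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$.

**Information in one report.** Let $\omega^j$ be $\omega$ with bit $j$ flipped. Fix $s\in\{0,1\}$, and put $F=(A_\omega+sI)^{-1}$ and $F_j=(A_{\omega^j}+sI)^{-1}$. Since $\|A_{\omega^j}-A_\omega\|_F=O(\Delta/\sqrt m)$, the resolvent identity gives
$$F_j-F=\pm\frac{(Fg_j)(Fv)^\top+(Fv)(Fg_j)^\top}{\|v\|^2}+O(\Delta^2/m),$$
with the error measured in Frobenius norm.

Orthogonality of the $g_j$ and $\|F\|\le1$ give $\sum_j\|(Fg_j)_T\|^2\le2\Delta^2k$. Also $Fv=(v-Fg_\omega)/(3+s)$, so $\|(Fv)_T\|\le\sqrt k+1$. By (12), each block of $\Gamma_{\omega^j,T}-\Gamma_{\omega,T}$ is a signed sum of at most two matrices $F_j-F$, compressed to $H_T$. Using $\Delta^2\le1/m$,
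$$\sum_j\|\Gamma_{\omega^j,T}-\Gamma_{\omega,T}\|_F^2=O\!\left(\frac{\Delta^2k^2}{m^2}+\frac{\Delta^4}{m}\right)=O\!\left(\frac{\Delta^2k^2}{m^2}\right).$$

**Conclusion.** Let $\mathbb P_\omega$ be the distribution of the whole interaction. The last bound holds for every $T$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})$ over uniform $(\omega,j)$ is $O(n\Delta^2k^2/m^3)$, even with adaptive choices.

Let $\hat\omega$ be decoded from the output. We have $\mathbb P_\omega(\hat\omega=\omega)\ge1-\delta$. The average of $\mathbb P_{\omega^j}(\hat\omega=\omega)$ equals that of $\mathbb P_\omega(\hat\omega=\omega^j)$, which is at most $\delta/(2q)$. By data processing and convexity, the average divergence is at least
$$(1-\delta)\log(2q/\delta)-\log2=\Omega(\log(m/\delta)).$$
Comparing the two bounds proves the theorem. ∎

### C.5 Majority Lemma

**Lemma 1.** *In every instance, $b$ is strictly decreasing. Under Assumption 1, the following also hold uniformly on any fixed compact interval in $(0,\infty)$:*

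*(i) $|b(t)-b(t')|=\Omega(|t-t'|)$;*

*(ii) perturbing $Y_0,C_0,D_0,E_0$ by a sufficiently small $\eta$ changes $b(t)$ by $O(\eta)$.*

*Proof.* We first show that
$$V\preceq V'\quad\Longrightarrow\quad\mathcal M(V')\subseteq\mathcal M(V).\tag{13}$$
Ehrhard's inequality [Ehr83] states that, for a nondegenerate Gaussian measure $\gamma$, convex sets $A_0,A_1$ and $s\in[0,1]$,
$$\Phi^{-1}\big(\gamma((1-s)A_0+sA_1)\big)\ge(1-s)\Phi^{-1}(\gamma(A_0))+s\,\Phi^{-1}(\gamma(A_1)).$$
Applied to translates of the quadrant, it shows that $\Phi^{-1}\circ p_V$ is concave.

Suppose $p_V(z)\le1/2$, and let $g$ be the gradient of $\Phi^{-1}\circ p_V$ at $z$. Then $p_V(z+w)\le\Phi(g^\top w)$ for all $w$. Taking $W\sim\mathcal N(0,V'-V)$, which is symmetric about zero, gives
$$p_{V'}(z)=\mathbb E\,p_V(z+W)\le\mathbb E\,\Phi(g^\top W)=1/2.$$
This proves (13).

Next, $\mathcal M(\lambda^2V)=\lambda\mathcal M(V)$, and $\mathcal M(V)$ lies in the open positive quadrant. For a unit vector $u$ in that quadrant, $p_V(ru)$ increases strictly in $r$, from $p_V(0)<1/2$ to $1$. So $\mathcal M(V)=\{ru:r>r_0(u)\}$, where $r_0(u)\in(0,\infty)$ is continuous in $(u,V)$. Let $\nu=\mathcal N(Y_0,E_0)$ have density $f$. For $\lambda>1$, polar coordinates give
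$$\nu\big(\mathcal M(V)\setminus\lambda\mathcal M(V)\big)=\int\!\!\int_{r_0(u)}^{\lambda r_0(u)}r^2f(ru)\,\frac{dr}r\,du>0.\tag{14}$$

Suppose $\lambda$ and $Y_0$ are bounded, and the eigenvalues of $V$ and $E_0$ are $\Theta(1)$. Then (14) is $\Theta(\lambda-1)$. For the upper bound, $r^2f(ru)$ is bounded. For the lower bound, restrict $u$ to the middle third of the quadrant, where $r_0(u)=\Theta(1)$ by compactness.

Now let $V(t)=t^2C_0+tD_0$. For $t'>t$ we have $V(t')\succeq(t'/t)V(t)$. By (13), $b(t)-b(t')$ is at least the quantity (14) with $V=V(t)$ and $\lambda=\sqrt{t'/t}$. This proves strict monotonicity and (i).

For (ii), the perturbed $V(t)$ lies between $(1-O(\eta))V(t)$ and $(1+O(\eta))V(t)$. By (13) and (14), this changes $\nu(\mathcal M(V(t)))$ by $O(\eta)$. The perturbation of $\nu$ itself is $O(\eta)$ in total variation. ∎

### C.6 Estimation Lemma

**Lemma 2.** *In the setting of Appendix C.3, every local estimate has error $O(\eta)$ with high probability, and so do the coordinates of $\hat X$ and $\hat Y$. The matrices $\hat C-C^\circ$ and $\hat D-D^\circ$ are small.*

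*Proof.* By Hoeffding's inequality, all $O(m^2)$ frequencies used have error $O(\eta)$ with high probability. On this event, Taylor's theorem and Appendix B.2 show that the error of a local estimate is a linear function of $O(1)$ frequency errors, with fixed bounded coefficients, plus $O(\eta^2)$. This proves the first claim.

**The case $k\le6$.** Fix unit vectors $u,w\in H$. By (7), the error in $u^\top\hat Cw$ or $u^\top\hat Dw$ is the sum, over pairs $\{a,b\}$, of the local errors with weights $-(u_aw_b+u_bw_a)/2$. The squared weights sum to at most $1$. Different pairs use independent batches, so the linear parts sum to $O(\eta)$ by Hoeffding's inequality. The remainders contribute $O(m\eta^2)=O(\eta)$.

**The case $k\ge7$.** We treat $D^\circ$; for $C^\circ$, replace $y$ by $x$. Let $U_e$ and $W_f$ be the standardized versions of $x[e]$ and $y[f]$, indexed by the edges of the expander. Since $\|B\|=O(1)$, the covariance matrices of $U$ and $W$ have norm $O(1)$. So does $R=\mathbb E\,UW^\top$.

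We have $\|\hat R\|\le\|R\|+O(m\eta)=O(1)$. Hence the errors in the two diagonal factors of (9) contribute $O(\eta)$ in operator norm. It remains to show that $\hat R-R$ is small.

*Step 1: linearization.* The observed bits are $\mathbf 1[U_e>h_e]$ and $\mathbf 1[W_f>h'_f]$, for bounded thresholds $h_e,h'_f$. Define the bounded centered variables
$$\xi_e=\frac{\mathbf 1[U_e>h_e]-\Pr(U_e>h_e)}{\varphi(h_e)},\qquad\zeta_f=\frac{\mathbf 1[W_f>h'_f]-\Pr(W_f>h'_f)}{\varphi(h'_f)}.$$
Let $Q_{ef}=\mathbb E\,\xi_e\zeta_f$. In the batch used for $(e,f)$, let $\bar\xi_e,\bar\zeta_f$ and $Z_{ef}$ be the averages of $\xi_e,\zeta_f$ and $\xi_e\zeta_f-Q_{ef}$. All three are $O(\eta)$. We claim that
$$\hat R_{ef}-R_{ef}=Z_{ef}-R_{ef}\big(h_eh'_fZ_{ef}+h_e\bar\xi_e+h'_f\bar\zeta_f\big)+O(R_{ef}^2\eta+\eta^2).\tag{15}$$

If $|R_{ef}|>1/4$, this holds because every term is $O(\eta)$. Otherwise (8) returns the plain tetrachoric estimate. Dropping subscripts, (6) gives
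$$Q=\Psi(R,h,h'):=\int_0^R\frac{\varphi_2(h,h';r)}{\varphi(h)\varphi(h')}\,dr=R+\tfrac12hh'R^2+R^3\,\Psi_1(R,h,h'),$$
with $\Psi_1$ smooth. Let $\hat h,\hat h'$ be the thresholds of the empirical table, and put $\hat Q=\Psi(\hat R,\hat h,\hat h')$. The derivatives of $\Psi$ in $h$ and $h'$ are $O(R^2)$, so
$$\hat Q-Q=(1+hh'R)(\hat R-R)+O(R^2\eta+\eta^2).$$

On the other hand, $\hat Q$ is the empirical covariance of the two bits divided by $\varphi(\hat h)\varphi(\hat h')$. Since $\hat h=h-\bar\xi+O(\eta^2)$, we have $\varphi(h)/\varphi(\hat h)=1-h\bar\xi+O(\eta^2)$, and likewise for $h'$. Therefore
$$\hat Q-Q=Z-Q(h\bar\xi+h'\bar\zeta)+O(\eta^2).$$
Equating the two expressions, multiplying by $1-hh'R$, and using $Q=R+O(R^2)$ proves (15).

The rows and columns of $R$ have Euclidean norm $O(1)$. So the remainder in (15) has absolute row and column sums $O(\eta+m\eta^2)=O(\eta)$, and hence operator norm $O(\eta)$.

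*Step 2: concentration.* Fix unit vectors $u,w$ indexed by edges, and apply them to the main term of (15). The batch of the groups $(G,G')$ contributes the average of $n_0$ independent copies of $\psi-\mathbb E\psi$, where
$$\psi=(u_G^\top\xi_G)(w_{G'}^\top\zeta_{G'})-\sum_{e\in G,\,f\in G'}u_ew_fR_{ef}\big(h_e\xi_e\,h'_f\zeta_f+h_e\xi_e+h'_f\zeta_f\big).$$
The sum consists of three bilinear forms in a submatrix of $R$. Their arguments are $u_G$ and $w_{G'}$, multiplied coordinatewise by bounded numbers. So the sum is always $O(\|u_G\|\|w_{G'}\|)$.

For the first term we use [CDP15, Theorem 1(i)]. If $U$ is a centered Gaussian vector with unit variances and a covariance matrix of norm at most $p$, then
$$\mathbb E\prod_ef_e(U_e)\le\prod_e\big(\mathbb Ef_e(U_e)^p\big)^{1/p}$$
for all nonnegative measurable $f_e$. Taking $f_e=\exp(\lambda u_e\xi_e)$ and applying Hoeffding's lemma gives
$$\mathbb E\exp(\lambda u_G^\top\xi_G)\le\exp\big(O(\lambda^2\|u_G\|^2)\big).$$
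Thus $\mathbb E(u_G^\top\xi_G)^4=O(\|u_G\|^4)$, and similarly for $\zeta$. By Cauchy–Schwarz, $\mathbb E\psi^2=O(\|u_G\|^2\|w_{G'}\|^2)$. Also $|\psi|=O(m)$ always.

Summing over all batches gives a sum of independent centered terms. Each is $O(m/n_0)$, and their total variance is $O(1/n_0)$. By Bernstein's inequality, with high probability the sum is
$$O\big(\sqrt{\ell/n_0}+m\ell/n_0\big)=O(\eta+m\eta^2)=O(\eta).\qquad∎$$

### C.7 Spreading Lemma

**Lemma 3.** *There is a constant $c_0>0$ such that the following holds for large $m$, with $v$ as in Appendix C.4. Some symmetric matrix $S$ on $H$ satisfies $\|S\|\le1$, $Sv=0$, and*
$$\|(Sp)_{[m]\setminus T}\|\ge\|p\|/2\qquad\text{for all }|T|\le c_0m\text{ and }p\in H_T.$$

*Proof.* Let $\Pi$ be the projection onto $H\cap v^\perp$. Let $\Pi'$ be the projection onto a uniformly random subspace of $H\cap v^\perp$ of dimension $\lfloor(m-2)/2\rfloor$. Put $S=2\Pi'-\Pi$, so that $S^2=\Pi$.

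For a fixed unit vector $z\in\mathbb R^m$, concentration of random projections [Ver18, Lemma 5.3.2] gives $|z^\top Sz|\le1/4$, except with probability $e^{-\Omega(m)}$. The unit sphere of $\mathbb R^T$ has a $1/4$-net of size at most $9^{|T|}$, and the norm of the principal submatrix $S_{TT}$ is at most twice the maximum of $|z^\top Sz|$ on this net [Ver18, Sections 4.2 and 4.4]. For small $c_0$, a union bound over all sets $T$ of size $\lfloor c_0m\rfloor$ and their nets gives an $S$ with $\|S_{TT}\|\le1/2$ whenever $|T|\le c_0m$.

For a unit vector $p\in H_T$,
$$\|Sp\|^2=1-\frac{(v^\top p)^2}{\|v\|^2}\ge1-\frac{|T|}{4q}\ge\frac12.$$
The coordinates in $T$ account for at most $1/4$ of this sum of squares, which leaves at least $1/4$ outside $T$. ∎
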